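# Gaussian states determine the reverse norms of one-mode phase-covariant quantum Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for every one-mode phase-covariant Gaussian channel $\Phi$ and all $0<q<p<1$, the ratio of Schatten quasi-norms $\|\Phi(\rho)\|_q/\|\rho\|_p$ is minimized by a thermal state. We use this to show how far the theorem of De Palma, Trevisan and Giovannetti extends to Rényi entropies. At nonzero temperature, a thermal state can minimize the output entropy of order $q$ at fixed input entropy of order $p$ only if an explicit equation holds. The equation is sufficient for $q\ge1$, and also for $q<1$ unless the channel is an attenuator with fewer than $1/3$ thermal photons. For pure loss it is not sufficient: at every $q<1$, non-Gaussian inputs beat all sufficiently cold thermal states. We also determine exactly when the one-mode bosonic Ornstein–Uhlenbeck semigroup is reverse hypercontractive, in the one-function and two-function forms, for all exponents in $(0,1)$. The two-function threshold is explicit and lies strictly inside the entanglement-breaking regime. It holds for any number of modes when both exponents are at least $1/2$.

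## I. Introduction

Light that crosses a fiber or an amplifier loses photons and gains noise. Phase-covariant Gaussian channels describe both effects, and lower bounds on their output entropy limit the information they can carry. De Palma, Trevisan and Giovannetti [1] proved that, for one mode, thermal inputs minimize the output von Neumann entropy at fixed input entropy. Their proof passes through Rényi entropies of orders $1<p<q<3/2$, using the $p\to q$ norms of the quantum-limited amplifier [2], and then sends both orders to one.

We ask which pairs of Rényi orders support such a theorem. For each output order and each temperature, at most one input order does. Above order one, that input order always works. Below order one, it works for amplifiers and for sufficiently noisy attenuators, but fails for pure loss at low temperature (Theorem 3). The positive results below order one rest on a sharp *reverse* norm inequality (Theorem 2).

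The classical counterparts of this inequality are the reverse Young inequality of Brascamp and Lieb [3] and Borell's reverse hypercontractivity [4]. We prove sharp one-mode quantum versions of both forms of Borell's theorem (Theorems 5 and 6). They differ from the classical statements in two ways. Classically, any amount of noise gives a two-function inequality for some positive exponents, whereas the quantum channel must first break entanglement. Moreover, translations always fix the classical one-function threshold, but they do not fix the quantum one at low temperature.

Recent work has proved the multimode entropy photon-number inequality [5], multimode logarithmic Sobolev and additive-noise entropy bounds [6], and Gaussian optimality for unconstrained output Rényi entropies above order one [7]. These results concern orders at least one. Below order one, Beigi, Datta and Rouzé [8] developed quantum reverse hypercontractivity in finite dimensions. The closest result is that of Liu, Wan and Wu [9], who obtained reverse hypercontractivity for Gaussian quantum Markov semigroups with exponents in $(1/2,1)$. To our knowledge, the optimal constants and thresholds found here are new.

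After the reduction to Fock-diagonal inputs of Ref. [10], the proof of Theorem 2 removes one eigenvalue at a time and applies Minkowski's inequality. It exploits the memorylessness of the geometric distribution, as Beigi and Rahimi-Keshari did for their logarithmic Sobolev inequality [11]. The same proof covers $q>1$, where the quantum-limited cases are due to Ref. [2]. We claim no priority for that half of the theorem.

Section II fixes the notation, Section III contains the results, and the Appendix proves two technical lemmas.

## II. Bosonic Gaussian systems

Let $a$ be the ladder operator of one mode and $N=a^\dagger a$. The thermal state $\omega_\beta=(1-e^{-\beta})e^{-\beta N}$ has mean photon number $\bar n(\beta)=1/(e^\beta-1)$. For $X\ge0$ and $p>0$ we put $\|X\|_p=(\operatorname{Tr}X^p)^{1/p}$. The Rényi entropies are $S_p(\rho)=\frac{p}{1-p}\ln\|\rho\|_p$, and $S_1$ is the von Neumann entropy.

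A one-mode phase-covariant Gaussian channel with nonzero gain has the form $\Phi=\mathcal A_\kappa\circ\mathcal E_\eta$, where $\mathcal E_\eta$ and $\mathcal A_\kappa$ are the quantum-limited attenuator and amplifier, with $0<\eta\le1\le\kappa$ [1, 12]. We use the parameters
$$\tau=\kappa\eta,\quad \nu=\kappa-1,\qquad b=1-\eta,\quad c=1-\frac1\kappa,\quad d=(1-b)(1-c).$$
The channel sends the thermal state with mean photon number $\bar n$ to the one with $\tau\bar n+\nu$. For $\tau<1$ it is the attenuator with $\nu/(1-\tau)$ thermal photons. It is entanglement breaking exactly when $\nu\ge\tau$ [12].

Write $|u)=e^{ua^\dagger}|0\rangle$. The map $\mathcal E_\eta$ sends $|u)(\bar v|$ to $e^{buv}|\sqrt\eta\,u)(\sqrt\eta\,\bar v|$, and $\kappa\mathcal A_\kappa$ is the dual of $\mathcal E_{1/\kappa}$. Hence
$$(\bar s|\,\Phi\big(|u)(\bar v|\big)\,|t)=(1-c)\exp\big(b\,uv+c\,st+\sqrt d\,(su+tv)\big).\tag{1}$$
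On Fock-diagonal operators, $\Phi$ acts as a stochastic matrix $T$ with
$$\sum_kT(k|n)\,x^k=\frac{1-c}{1-cx}\Big(b+\frac{dx}{1-cx}\Big)^n,\qquad 0\le x<1/c.\tag{2}$$
In particular,
$$\Phi(z^N)=\frac{1-c}{1-bz}\,(z')^N,\qquad z'=c+\frac{dz}{1-bz}.\tag{3}$$
Thus $\Phi(\omega_\beta)=\omega_{\psi(\beta)}$, where
$$\psi(\beta)=-\ln\Big(c+\frac{d}{e^\beta-b}\Big).$$

We use this formula for all real $\beta$ with $e^\beta>b$, and set $\psi=-\infty$ otherwise. The function $e^{-\psi}$ is the Laplace transform of a probability distribution, which is a point mass only if $\Phi$ is the identity. For every other channel, $\psi$ is therefore strictly concave on its domain. It is also increasing and unbounded below, and $\psi(0)=0$. Equation (2) gives
$$\sum_kT(k|n)\,e^{\psi(\gamma)k}=\text{const}\cdot e^{\gamma n}.\tag{4}$$

For $m$ modes, $N$ denotes the total photon number. The Husimi function of $X$ is $Q_X(\zeta)=\langle\zeta|X|\zeta\rangle$, where $|\zeta\rangle$ is a normalized coherent state. Its $L^s$ quasi-norms refer to the measure $d^{2m}\zeta/\pi^m$.

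## III. Gaussian Optimization

We start from a known rearrangement theorem.

**Theorem 1 (Passive inputs [10]).** *Let $\rho$ be a one-mode state with eigenvalues $\xi_0\ge\xi_1\ge\dots$, and let $\rho^\downarrow=\sum_n\xi_n|n\rangle\langle n|$. Then $\Phi(\rho^\downarrow)$ majorizes $\Phi(\rho)$.*

Consequently $\|\Phi(\rho)\|_q\ge\|T\xi\|_q$ for $q<1$, and the opposite inequality holds for $q>1$. We state the main inequality with a weight $\theta$, which is needed only in Theorem 6.

**Theorem 2 (Reverse norms).** *Let $\Phi$ be a one-mode phase-covariant Gaussian channel, let $p,q>0$ and $0<\theta\le1$, and put*
$$C_z=\frac{\|\Phi(z^N)\|_q}{\|(\theta z)^N\|_p}=\frac{1-c}{1-bz}\,\frac{(1-\theta^pz^p)^{1/p}}{(1-z'^q)^{1/q}},\qquad 0\le z<1.$$
*If $q<1$, every state $\rho$ satisfies*
$$\|\Phi(\rho)\|_q\ge\Big(\inf_zC_z\Big)\,\big\|\theta^{N/2}\rho\,\theta^{N/2}\big\|_p .$$
*If $q>1$ and $\theta=1$, every state satisfies $\|\Phi(\rho)\|_q\le(\sup_zC_z)\|\rho\|_p$.*

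For $q<p$ the infimum is attained, because $C_z\to\infty$ as $z\to1$.

*Proof.* Let $q<1$ and $C=\inf_zC_z$. For a nonnegative sequence $\xi$ write $|\xi|=(\sum_n\theta^{pn}\xi_n^p)^{1/p}$. If $\xi$ is the decreasing spectrum of $\rho$, Horn's singular value inequality [13] gives $\|\theta^{N/2}\rho\,\theta^{N/2}\|_p\le|\xi|$. By Theorem 1 and monotone convergence, it suffices to prove
$$\|T\xi\|_q\ge C|\xi|\tag{5}$$
for finitely supported $\xi\ge0$.

Let $\xi\ne0$, $\xi'_n=\xi_{n+1}$ and $y=T\xi'$. Let $J$ be the right shift and $\delta_0$ the unit mass at $0$. Comparing generating functions through (2), we find a nonnegative sequence $r$ with
$$T\xi=by+r,\qquad r=(1-c)\xi_0\,\delta_0+J(cr+dy).$$
All these sequences decay geometrically. Since $\delta_0$ and the range of $J$ have disjoint supports, the reverse Minkowski inequality gives
$$\|T\xi\|_q\ge b\|y\|_q+\|r\|_q,\qquad \|r\|_q^q\ge\big((1-c)\xi_0\big)^q+\big(c\|r\|_q+d\|y\|_q\big)^q.\tag{6}$$

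For nonnegative $(\xi_0,Y)\ne(0,0)$, let $R(\xi_0,Y)$ be the unique positive solution of
$$\Big(\frac{(1-c)\xi_0}{R}\Big)^q+\Big(c+\frac{dY}{R}\Big)^q=1,$$
and put $F(\xi_0,Y)=bY+R(\xi_0,Y)$. The function $F$ is increasing in both arguments and homogeneous of degree one, and $F(0,Y)=Y$. By (6),
$$\|T\xi\|_q\ge F\big(\xi_0,\|T\xi'\|_q\big).\tag{7}$$
For a geometric sequence, $T\xi$, $y$ and $r$ are proportional by (3). Then (6) and (7) are equalities.

We prove (5) by induction on the length of $\xi$, starting from the zero sequence. Put $z=|\xi'|/|\xi|$, so that $\|T\xi'\|_q\ge Cz|\xi|$ by the inductive hypothesis. If $z\ge1$, then (7) and $F(0,Y)=Y$ give (5).

Suppose $z<1$. Since $|\xi|^p=\xi_0^p+\theta^pz^p|\xi|^p$, the geometric sequence $(\xi_0z^n)_n$ has the same quasi-norm $|\cdot|$ as $\xi$. Equality in (7) for that sequence reads $C_z|\xi|=F(\xi_0,C_zz|\xi|)$. Since $C\le C_z$,
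$$\|T\xi\|_q\ge F(\xi_0,Cz|\xi|)\ge\frac{C}{C_z}F(\xi_0,C_zz|\xi|)=C|\xi| .$$

For $q>1$ and $\theta=1$, take $C=\sup_zC_z$. Minkowski's inequality reverses (6) and (7), and $C\ge C_z$ reverses the last display. Here $z\le1$, and $z=1$ means $\xi_0=0$, a case covered by $F(0,Y)=Y$. ∎

We now turn to the constrained problem. Call $\omega_\beta$ *$(p,q)$-optimal* if $S_q(\Phi(\rho))\ge S_q(\Phi(\omega_\beta))$ for every state with $S_p(\rho)=S_p(\omega_\beta)$. The theorem of Ref. [1] states that every thermal state is $(1,1)$-optimal.

**Theorem 3 (Rényi entropies).** *Let $\Phi$ be a one-mode phase-covariant Gaussian channel with $\tau>0$, other than the identity, and let $0<p,q,\beta<\infty$.*

*(a) If $\omega_\beta$ is $(p,q)$-optimal, then*
$$\psi\big((1-p)\beta\big)=(1-q)\,\psi(\beta).\tag{8}$$

*(b) Conversely, (8) implies that $\omega_\beta$ is $(p,q)$-optimal if $q\ge1$, or if $\beta$ is small enough in terms of $\Phi$ and $q$, or if*
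$$\nu\ge\min\Big\{\frac\tau2,\frac{1-\tau}3\Big\}.\tag{9}$$

*(c) Let $\Phi$ be a pure-loss channel ($\nu=0$, $\tau<1$) and let $q<1$. If $\beta$ is large enough in terms of $\tau$ and $q$, then $\omega_\beta$ is not $(p,q)$-optimal for any $p$.*

For given $q$ and $\beta$, equation (8) has exactly one solution $p$. By strict concavity of $\psi$ it never holds with $p=q\ne1$. Letting $\beta\to0$ in (8) forces $p=q$, so $(1,1)$ is the only pair that works at all temperatures. Condition (9) covers all amplifiers, additive-noise channels and entanglement-breaking channels.

A Gaussian state with the same $S_p$ as $\omega_\beta$ has the same spectrum. By Theorem 1, whenever $\omega_\beta$ is not optimal, no Gaussian state is.

*Proof.* (a) Vary the first three eigenvalues $\xi_0,\xi_1,\xi_2$ of $\omega_\beta$. The relative changes of the output eigenvalues are bounded by those of the input eigenvalues, so both entropies are smooth in these variables.

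Put $e_\gamma(n)=e^{\gamma n}$ for $\gamma\ne0$, and $e_0(n)=n$. Up to a nonzero factor and an additive constant, $\partial S_p/\partial\xi_n$ equals $e_{(1-p)\beta}(n)$. By (2) and (4), the derivative of the output entropy is likewise $e_\gamma(n)$, where $\psi(\gamma)=(1-q)\psi(\beta)$.

At a constrained minimum, the Lagrange multiplier rule makes these two functions affinely related on $\{0,1,2\}$. The ratio of consecutive increments of $e_\gamma$ is $e^\gamma$, and it is invariant under affine maps. Hence $\gamma=(1-p)\beta$.

(b) If $q=1$, then $p=1$ and the claim is the theorem of Ref. [1]. Otherwise, Lemma 7 of the Appendix shows that $z=e^{-\beta}$ attains the extremum of $C_z$ in Theorem 2 with $\theta=1$. Fixing $S_p$ fixes $\|\rho\|_p$, so the claim follows.

(c) By (a) we may assume (8). For pure loss, $\psi(\beta)=\beta+\ln(1/\tau)+O(e^{-\beta})$. As $\beta\to\infty$, equation (8) therefore gives
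$$\frac{1-p}{1-q}=1-\frac{q\ln(1/\tau)+o(1)}{(1-q)\beta}.\tag{10}$$

Let $\xi$ be the spectrum of $\omega_\beta$. Let $(n,k)$ be a random pair with law proportional to $\xi_nT(k|n)(T\xi)_k^{q-1}$. By (4) and (8), its marginals are proportional to $\xi_n^p$ and $(T\xi)_k^q$.

Given $n$, the variable $k$ is binomial, with failure probability $O(e^{-(1-q)\beta})$ per trial. Given $k$, the event $n=k$ has probability $(1-be^{-\beta})^{k+1}$. Let $\varphi$ be any function supported on $\{0,1,2\}$, and put $\hat\varphi=\mathbb E[\varphi(n)|k]$. Uniformly in $\varphi$,
$$\begin{aligned}\mathbb E\varphi(n)^2-\mathbb E\hat\varphi^2&\le\mathbb E\big(\varphi(n)-\varphi(k)\big)^2\\&\le2\,\mathbb E\big[1_{n\ne k}\big(\varphi(n)^2+\varphi(k)^2\big)\big]=O\big(e^{-(1-q)\beta}\big)\,\mathbb E\varphi(n)^2.\end{aligned}\tag{11}$$

The implicit function theorem gives a smooth curve $\xi^\epsilon_n=\xi_n(1+f_n)$ that preserves $\sum_n\xi_n$ and $\sum_n\xi_n^p$. Here $f=\epsilon\varphi+O(\epsilon^2)$ is supported on $\{0,1,2\}$ and $\varphi\ne0$. The second constraint reads $\mathbb E(1+f_n)^p=1$, so $\mathbb Ef_n=\frac{1-p}2\epsilon^2\,\mathbb E\varphi(n)^2+O(\epsilon^3)$. Therefore
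$$\frac{\|T\xi^\epsilon\|_q^q}{\|T\xi\|_q^q}=\mathbb E\big(1+\mathbb E[f_n|k]\big)^q=1+\frac{q\epsilon^2}2\Big[(1-p)\,\mathbb E\varphi(n)^2-(1-q)\,\mathbb E\hat\varphi^2\Big]+O(\epsilon^3).$$
By (10) and (11), the bracket is negative for large $\beta$. For small $\epsilon\neq0$, the perturbed state has the same $S_p$ and a smaller output entropy $S_q$. ∎

The next step treats the heterodyne measurement as a limit of amplifiers, following De Palma's work on the Wehrl entropy [14].

**Theorem 4 (Husimi function).** *Let $0<s<p<1$, and assume $m=1$ or $p\ge1/2$. Every positive trace-class operator $X$ on $m$ modes satisfies*
$$\|Q_X\|_s\ge K^m\|X\|_p,\qquad K=\min_{0\le y<1}\frac{(1-y^p)^{1/p}}{(s(1-y))^{1/s}}.$$
*Equality holds for $X=e^{-\gamma N}$, where $\gamma$ is determined by $\bar n(\gamma)=s\,\bar n(p\gamma)$.*

*Proof.* The minimized expression is $\|Q_X\|_s/\|X\|_p$ for the one-mode operator $X=y^N$. For $y=e^{-\gamma}$, its logarithmic derivative in $\gamma$ is $\bar n(p\gamma)-\bar n(\gamma)/s$. The ratio $\bar n(\gamma)/\bar n(p\gamma)$ decreases from $p$ to $0$, which identifies the minimizer.

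Let $m=1$ and $Z=\mathcal A_\kappa(X)$. By (1), $Q_Z(\zeta)=Q_X(\zeta/\sqrt\kappa)/\kappa$. Jensen's inequality gives
$$\operatorname{Tr}Z^s=\int\langle\zeta|Z^s|\zeta\rangle\,\frac{d^2\zeta}\pi\le\|Q_Z\|_s^s=\kappa^{1-s}\|Q_X\|_s^s .$$
For thermal inputs, (3) gives
$$\kappa^{s-1}\operatorname{Tr}\mathcal A_\kappa(y^N)^s=\frac1{\kappa\big(1-(1-\frac{1-y}\kappa)^s\big)}\ge\frac{(1-1/\kappa)^{1-s}}{s(1-y)}.$$
Applying Theorem 2 and letting $\kappa\to\infty$ proves the one-mode case.

Let $p\ge1/2$, and suppose first that $X$ is supported on finitely many Fock states. Put $X_{\zeta_1}=\langle\zeta_1|X|\zeta_1\rangle$, an operator on the last $m-1$ modes. By induction, $\|Q_X(\zeta_1,\cdot)\|_s\ge K^{m-1}\|X_{\zeta_1}\|_p$. Lemma 8 of the Appendix supplies the last factor $K$.

For general $X$, apply this to the Fock truncations of $x^{N/2}Xx^{N/2}$, with $0<x<1$. Their Husimi functions are bounded by $\|X\|_\infty e^{-(1-x)|\zeta|^2}$ and converge to $e^{-(1-x)|\zeta|^2}Q_X(\sqrt x\,\zeta)$. Dominated convergence and lower semicontinuity of $\|\cdot\|_p$ give $x^{-m/s}\|Q_X\|_s\ge K^m\|x^{N/2}Xx^{N/2}\|_p$. Now let $x\to1$. ∎

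We can now treat the Ornstein–Uhlenbeck semigroup. Fix $0<\beta<\infty$ and put
$$\omega=\omega_\beta^{\otimes m},\qquad E=\bar n(\beta),\qquad E_p=\bar n(\beta/p).$$
For $0<\lambda<1$, let $P_\lambda$ be the dual of the attenuator with $\tau=\lambda$ and $\nu=(1-\lambda)E$, acting on every mode. For bounded $X,Y\ge0$ define, as in Ref. [8],
$$\|X\|_{p,\omega}=\big\|\omega^{\frac1{2p}}X\omega^{\frac1{2p}}\big\|_p,\qquad \langle Y,X\rangle_\omega=\operatorname{Tr}\big[\omega^{\frac12}Y\omega^{\frac12}X\big].$$

The one-mode operators $G_{u,v}=e^{ua^\dagger}e^{va}$ satisfy, by the commutation relations,
$$P_\lambda(G_{u,v})=e^{(1-\lambda)Euv}\,G_{\sqrt\lambda u,\sqrt\lambda v},\qquad \|G_{u,u}\|_{p,\omega}=e^{E_pu^2}\quad(u\in\mathbb R),\tag{12}$$
$$\langle G_{u',v'},P_\lambda(G_{u,v})\rangle_\omega=\exp\Big(E(uv+u'v')+\sqrt{\lambda E(E+1)}\,(uv'+u'v)\Big).\tag{13}$$
Although $G_{u,u}$ is unbounded, it is a valid test operator. For $x<1$, the operator $e^{ua^\dagger}x^Ne^{ua}$ is $e^{u^2/(1-x)}$ times a displacement of $x^N$, so it is bounded. For these Gaussian operators, all the norms and pairings used below are explicit and continuous as $x\to1$.

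**Theorem 5 (Two-function reverse hypercontractivity).** *Let $p,r\in(0,1)$, and assume $m=1$ or $p,r\ge1/2$. The inequality*
$$\langle Y,P_\lambda(X)\rangle_\omega\ge\|X\|_{p,\omega}\|Y\|_{r,\omega}$$
*holds for all bounded $X,Y\ge0$ if and only if*
$$\lambda\le\frac{(E-E_p)(E-E_r)}{E(E+1)}.\tag{14}$$
*If (14) fails, the inequality fails even with an arbitrary positive constant on the right-hand side.*

As $E\to\infty$, (14) becomes Borell's condition $\lambda\le(1-p)(1-r)$. At finite $E$, the threshold increases to $E/(E+1)$ as $p,r\to0$. This is exactly the transmissivity at which the channel becomes entanglement breaking.

*Proof.* Take $X=G_{u,u}$ and $Y=G_{v,v}$ on the first mode, with $u,v$ real. By (12) and (13), the logarithm of the ratio of the two sides is
$$(E-E_p)u^2+(E-E_r)v^2+2\sqrt{\lambda E(E+1)}\,uv .$$
This is unbounded below unless (14) holds.

Assume (14), so that $\varrho^2:=\lambda(E+1)/E<1$. Let $\zeta,\zeta'\in\mathbb C^m$ be centered circular Gaussian vectors, with $\mathbb E|\zeta_j|^2=\mathbb E|\zeta'_j|^2=E$ and coordinatewise correlation $\varrho$. Then
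$$\langle Y,P_\lambda(X)\rangle_\omega=\mathbb E\big[Q_X(\zeta)\,Q_Y(\zeta')\big].$$
Indeed, (13) proves this for displacement operators, and both sides are separately weak-* continuous in $X$ and $Y$.

Borell's theorem [4] states that $\mathbb E[f(\zeta)h(\zeta')]\ge(\mathbb Ef^s)^{1/s}(\mathbb Eh^{s'})^{1/s'}$ for $f,h\ge0$ and $s,s'\in(0,1)$ with $\varrho^2\le(1-s)(1-s')$. For $s=E_p/E$ and $s'=E_r/E$, this condition is (14). It remains to show that
$$\big(\mathbb E\,Q_X(\zeta)^s\big)^{1/s}\ge\|X\|_{p,\omega},\tag{15}$$
and likewise for $Y$.

Put $w=e^{-\beta/p}$ and $\tilde X=w^{N/2}Xw^{N/2}$. We have $Q_{\tilde X}(\zeta)=e^{-(1-w)|\zeta|^2}Q_X(\sqrt w\,\zeta)$ and $s(1-w)/w=1/E$. Hence the ratio of the two sides of (15) is a fixed multiple of $\|Q_{\tilde X}\|_s/\|\tilde X\|_p$. By Theorem 4 with $\gamma=\beta/p$, this ratio is smallest at $\tilde X=w^N$. There $X$ is the identity and the ratio equals one. ∎

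**Theorem 6 (One-function reverse hypercontractivity).** *Let $m=1$ and $0<q<p<1$. The inequality $\|P_\lambda(X)\|_{q,\omega}\ge\|X\|_{p,\omega}$ holds for all bounded $X\ge0$ if and only if*
$$\lambda\le\lambda_0:=\frac{E-E_p}{E-E_q}\tag{16}$$
*and, with $\nu=(1-\lambda)E$ and $\mu=1+\nu(1-x)$,*
$$\big[(E+1)\mu^q-E(\mu-\lambda+\lambda x)^q\big]^{\frac1q}\le\big[E+1-Ex^p\big]^{\frac1p}\quad\text{for all }0\le x<1+\frac1{\lambda E_q+\nu}.\tag{17}$$
*If $2E_p(E_p-E_q)\ge E_q+1$, which holds for large $E$, then (16) implies (17). For fixed $p,q$ and small enough $E$, it does not.*

*Proof.* By (12), the test operators $G_{u,u}$ give $(1-\lambda)E+\lambda E_q\ge E_p$, which is (16). By (2), condition (17) is the claimed inequality for $X=x^N$. Its necessity for $x>1$ follows by truncation and monotone convergence.

For sufficiency, let $b,c,d$ be the parameters of the attenuator. Put $w=e^{-\beta/q}$ and $w'=c+dw/(1-bw)$. The thermal state proportional to $(w')^N$ has mean photon number $\lambda E_q+\nu$. Thus (16) says that $\theta:=e^{-\beta/p}/w'\le1$.

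Taking the dual exchanges $b$ and $c$ in (1). Since $(1-c/w')(1-bw)=dw/w'$, there is a phase-covariant channel $\Psi$ with parameters $(c/w',\,bw,\,dw/w')$. Comparing kernels gives
$$w^{N/2}P_\lambda(X)\,w^{N/2}=\frac{1-c}{1-bw}\,\Psi(Z),\qquad Z=(w')^{N/2}X(w')^{N/2}.$$
The map $\Psi$ is a Petz recovery map, and such maps are known to be Gaussian [15]. It follows that
$$\frac{\|P_\lambda(X)\|_{q,\omega}}{\|X\|_{p,\omega}}=\text{const}\cdot\frac{\|\Psi(Z)\|_q}{\|\theta^{N/2}Z\theta^{N/2}\|_p}.\tag{18}$$
By Theorem 2, it suffices to consider $Z=y^N$ with $0\le y<1$. These correspond to $X=x^N$ with $0\le x<1/w'$, which is the range in (17).

Now take $\lambda=\lambda_0$, so that $\theta=1$ and $\Psi(\omega_{\beta/p})=\omega_{\beta/q}$. The gain and noise of $\Psi$ satisfy
$$\tau_\Psi=\frac{dw}{w'(1-bw)^2}=\frac{\lambda_0E_q(E_q+1)}{E_p(E_p+1)},\qquad \frac{\nu_\Psi}{\tau_\Psi}=\frac{E_q}{\tau_\Psi}-E_p\ge\frac{E_p(E_p-E_q)}{E_q+1}.$$
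Under the stated condition, $\Psi$ therefore satisfies (9).

Along $X=x^N$, both weighted norms have value $1$ and derivative $E$ at $x=1$. So $x=1$ is a critical point of (18), and by Lemma 7 it is a global minimum. This proves (17) for $\lambda=\lambda_0$. For smaller $\lambda$, write $P_\lambda=P_{\lambda/\lambda_0}P_{\lambda_0}$. On Fock-diagonal operators, $P_{\lambda/\lambda_0}$ is a Markov kernel preserving $\omega$. By Jensen's inequality, it does not decrease $\|\cdot\|_{q,\omega}$ on such operators.

Finally, $P_\lambda(N-E)=\lambda(N-E)$. Expanding the inequality for $X=x^N$ to second order at $x=1$ shows that (17) forces $\lambda^2\le(1-p)/(1-q)$. On the other hand, $\lambda_0\to1$ as $E\to0$. ∎

## IV. Conclusions

Thermal states give the sharp reverse norm inequalities of every one-mode phase-covariant Gaussian channel. For channels satisfying (9), the Rényi version of the theorem of Ref. [1] holds exactly on the curve (8). For pure loss at low temperature it fails on that curve at every order below one, however close to one. The reverse inequalities also determine the reverse hypercontractivity of the one-mode Ornstein–Uhlenbeck semigroup for exponents in $(0,1)$.

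Two questions remain open. For $q<1$ and attenuators violating (9), we have not determined the exact range of temperatures in which thermal states are optimal. In addition, Theorems 2, 3 and 6 are proved only for one mode, and the multimode cases of Theorems 4 and 5 need quantum exponents at least $1/2$.

## Appendix

**Lemma 7.** *Let $\Phi$ be as in Theorem 3, let $p,q>0$ with $q\ne1$, and put $\Gamma(\beta)=\|\Phi(\omega_\beta)\|_q/\|\omega_\beta\|_p$. A point $\beta_0\in(0,\infty)$ is critical for $\Gamma$ if and only if it satisfies (8). If $q>1$, such a point is a global maximum. If $q<1$, it is a global minimum, provided that (9) holds or $\beta_0$ is small enough in terms of $\Phi$ and $q$.*

*Proof.* Define $\gamma<\beta$ by $\psi(\gamma)=(1-q)\psi(\beta)$, and let $\xi_n=e^{-\beta n}$. Differentiating in $\beta$ and using (4),
$$(\ln\|\xi\|_p)'=-\bar n(p\beta),\qquad(\ln\|T\xi\|_q)'=-\bar n(\beta-\gamma).$$
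Thus $\Gamma'$ has the sign of $(1-p)\beta-\gamma$, which is the sign of
$$\Delta(\beta)=\psi\big((1-p)\beta\big)-(1-q)\psi(\beta).$$

If $q>1$, then $\Delta$ is strictly concave where finite, and it vanishes at $0$ and $\beta_0$. It is positive before $\beta_0$ and negative after it, which proves the claim.

Let $q<1$. Strict concavity of $\psi$ and (8) give $q<p<1$. If $\beta\psi'(\beta)/\psi(\beta)$ is nonincreasing on an interval $(0,\beta_1)$, then $\psi((1-p)\beta)/\psi(\beta)$ is nondecreasing there. In that case a critical point in the interval minimizes $\Gamma$ on the interval.

To test this monotonicity, use the variable $E=\bar n(\beta)$ and put
$$W(E)=E(E+1)\ln\Big(1+\frac1E\Big),\qquad\Theta(E)=\frac{W(E)}{W'(E)}-E .$$
We have $\beta\psi'/\psi=\tau W(E)/W(\tau E+\nu)$. This is nonincreasing in $\beta$ exactly where
$$\nu+\Theta(\tau E+\nu)\ge\tau\,\Theta(E).\tag{19}$$

Direct computation gives
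$$W'=\beta\coth\frac\beta2-1,\qquad -WW''=W'+1-\frac{2(\beta/2)^2}{\sinh^2(\beta/2)}.$$
The standard bounds $1\le t\coth t\le1+t^2/3$ and $1-t^2/3\le t^2/\sinh^2t\le1$ imply $W'\ge1$ and $0\le-WW''\le\beta^2/3$. Since $\Theta'=-WW''/W'^2$,
$$0\le E\,\Theta'(E)\le\frac{\beta^2}{3(e^\beta-1)}\le\frac13.$$
Moreover, $\Theta(0^+)=0$ and $\Theta(\infty)=1/2$. We can now verify (19) for all $E$ under (9).

- If $\nu\ge\tau/2$, it follows from $0\le\Theta\le1/2$.
- If $\tau\ge1$, it follows from $\Theta(\tau E+\nu)\ge\Theta(E)$ and $\nu\ge\tau-1$.
- If $\tau<1$, then $\Theta(E)-\Theta(\tau E)\le\frac13\ln\frac1\tau\le\frac{1-\tau}{3\tau}$. Hence $\nu\ge(1-\tau)/3$ suffices.

There remains the case of small $\beta_0$, where we may assume $\tau<1$. Since $\Theta(\infty)=1/2$, inequality (19) holds on some interval $0<\beta\le\beta_1$. If $\beta_0<\beta_1$, then $\beta_0$ minimizes $\Gamma$ on that interval.

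Let $\Gamma_q$ denote $\Gamma$ with $p$ replaced by $q$. It is strictly increasing, because the corresponding $\Delta$ is positive. Since $p>q$, we have $\Gamma(\beta)\ge\Gamma_q(\beta)\ge\Gamma_q(\beta_1)$ for all $\beta\ge\beta_1$. As $\beta_0\to0$, equation (8) gives $p\to q$, and so
$$\Gamma(\beta_0)\le\Gamma(\beta_1/2)\longrightarrow\Gamma_q(\beta_1/2)<\Gamma_q(\beta_1).$$
For small $\beta_0$ the minimum is therefore global. ∎

**Lemma 8.** *Let $0<s<1$ and $1/2\le p<1$. Assume $\|Q_Z\|_s\ge K\|Z\|_p$ for all positive finite-rank operators $Z$ on one mode, with $K>0$. Let $X\ge0$ act on the tensor product of the span of finitely many Fock states with a finite-dimensional space. Then $f(\zeta)=\|\langle\zeta|X|\zeta\rangle\|_p$ satisfies $\|f\|_s\ge K\|X\|_p$.*

*Proof.* By continuity we may assume $X>0$. Let $v_\zeta$ be the projection of $|\zeta\rangle$ onto the finite Fock span, so that $f(\zeta)$ is comparable to $\|v_\zeta\|^2$. Put
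$$h=\Big(\frac f{\|f\|_s}\Big)^{s-1},\qquad Y=\int h(\zeta)\,|v_\zeta\rangle\langle v_\zeta|\,\frac{d^2\zeta}\pi .$$
The integral converges, $Y>0$, and $\int hf\,d^2\zeta/\pi=\|f\|_s$.

The reverse Hölder inequality gives $\operatorname{Tr}YZ\ge\|Q_Z\|_s\ge K\|Z\|_p$ for every $Z\ge0$ on the finite span. Choosing $Z=\sigma:=Y^{-1/(1-p)}$ and setting $t=\operatorname{Tr}\sigma^p=\operatorname{Tr}Y\sigma$, we obtain
$$t^{1-p}\le K^{-p}.\tag{20}$$

By Carathéodory's theorem, there are finitely many points $\zeta_j$ and weights $h_j>0$ with
$$Y=\sum_jh_j|v_{\zeta_j}\rangle\langle v_{\zeta_j}|,\qquad \|f\|_s=\sum_jh_jf(\zeta_j).$$
The operators $M_j=h_jY^{-1/2}|v_{\zeta_j}\rangle\langle v_{\zeta_j}|Y^{-1/2}$ form a measurement on the first factor. This measurement sends $A=(Y^{1/2}\otimes\mathbb I)X(Y^{1/2}\otimes\mathbb I)$ to $\bigoplus_jh_j\langle\zeta_j|X|\zeta_j\rangle$. It sends $B=\sigma^p\otimes\mathbb I$ to $\bigoplus_jt_j\mathbb I$, where $t_j=\operatorname{Tr}M_j\sigma^p$ and $\sum_jt_j=t$.

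For $1/2\le p<1$, the quantity $\operatorname{Tr}\big(B^{\frac{1-p}{2p}}AB^{\frac{1-p}{2p}}\big)^p$ does not decrease when the same channel is applied to $A$ and $B$ [16]. Before the measurement it equals $\operatorname{Tr}X^p$. Hölder's inequality and (20) now give
$$\operatorname{Tr}X^p\le\sum_jt_j^{1-p}\big(h_jf(\zeta_j)\big)^p\le t^{1-p}\|f\|_s^p\le K^{-p}\|f\|_s^p .\qquad∎$$

## References

[1] G. De Palma, D. Trevisan and V. Giovannetti, *Gaussian states minimize the output entropy of one-mode quantum Gaussian channels*, Phys. Rev. Lett. **118**, 160503 (2017).

[2] G. De Palma, D. Trevisan and V. Giovannetti, *The one-mode quantum-limited Gaussian attenuator and amplifier have Gaussian maximizers*, Ann. Henri Poincaré **19**, 2919 (2018).

[3] H. J. Brascamp and E. H. Lieb, Adv. Math. **20**, 151 (1976).

[4] C. Borell, Math. Z. **180**, 225 (1982). For the two-function form, see also E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov, Israel J. Math. **154**, 299 (2006).

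[5] OpenAI, *The entropy photon-number inequality*, preprint (2026), github.com/openai/math.

[6] S. Beigi and H. Mehrabi, *From qubit tensorization to Gaussian optimizers in bosonic systems*, arXiv:2610.28902.

[7] Y. Gao and G. Adesso, *Gaussian is all you need: Rényi optimizers and optical channel simulation*, arXiv:2611.33955.

[8] S. Beigi, N. Datta and C. Rouzé, Commun. Math. Phys. **376**, 753 (2020).

[9] Z. Liu, J. Wan and J. Wu, *Entropy contraction and hypercontractivity for Gaussian quantum Markov semigroups*, arXiv:2610.06201.

[10] G. De Palma, D. Trevisan and V. Giovannetti, *Passive states optimize the output of bosonic Gaussian quantum channels*, IEEE Trans. Inf. Theory **62**, 2895 (2016).

[11] S. Beigi and S. Rahimi-Keshari, *A meta logarithmic-Sobolev inequality for phase-covariant Gaussian channels*, arXiv:2311.09572.

[12] A. S. Holevo, *Quantum Systems, Channels, Information* (De Gruyter, 2013).

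[13] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (AMS, 2005), Chapter 1.

[14] G. De Palma, *The Wehrl entropy has Gaussian optimizers*, Lett. Math. Phys. **108**, 97 (2018).

[15] L. Lami, S. Das and M. M. Wilde, J. Phys. A **51**, 125301 (2018).

[16] R. L. Frank and E. H. Lieb, J. Math. Phys. **54**, 122201 (2013).
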